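# Non-Stationary Functional Bilevel Optimization on Arbitrary Streams: One Hypergradient per Round Gives Regret Θ(T w^{−1/(d+2)})

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional bilevel optimization tunes an outer parameter in $\mathbb R^d$ through an inner problem posed in a function space. The existing regret bound for its non-stationary version is sublinear only if the objectives drift slowly and an uncontrolled tracking error is small. We remove both conditions while keeping the same feedback: one noisy hypergradient of the current objective per round, at the point played. With a hypergradient oracle, our method, **SurveyFBO**, has local regret $O(Tw^{-1/(d+2)})$ for window length $w$ on every bounded smooth stream. This is optimal up to a constant in every fixed dimension. With biased hypergradient estimates and a variation budget, we obtain the optimal dependence on the horizon, window and budget up to a logarithmic factor. In contrast, the existing algorithm can have linear regret in dimension one, with exact hypergradients and sublinear variation.

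## 1 Introduction

Hyperparameter tuning and model-based reinforcement learning both adjust an outer parameter through the solution of an inner learning problem. Functional bilevel optimization (FBO) treats that solution as an element of a function space $\mathcal H$ (Petrulionyte et al., 2024). When the data distributions change over time, one obtains the problems

$$
\min_{\lambda\in\mathbb R^d}\ \mathcal F_t(\lambda):=L^{out}_t(\lambda,h^\star_{t,\lambda}),\qquad h^\star_{t,\lambda}=\arg\min_{h\in\mathcal H}L^{in}_t(\lambda,h),\qquad t=1,\dots,T. \tag{NS-FBO}
$$

Bohne et al. (2026) introduced this setting. They measure performance by the bilevel local regret

$$
\mathrm{BLR}_w(T)=\sum_{t=1}^T\|\nabla\mathcal F_{t,w}(\lambda_t)\|^2,\qquad \mathcal F_{t,w}=\frac1w\sum_{i=0}^{w-1}\mathcal F_{t-i},
$$

where $\mathcal F_t=0$ for $t\le0$. Their algorithm, SmoothFBO, steps along the average of the last $w$ stored hypergradients. For $L$-smooth objectives bounded by $Q$, their main result (Theorem 5.3) is

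$$
\mathbb E\,\mathrm{BLR}_w(T)=O\Big(\frac{T(LQ+\sigma^2)}w+LV_{1,T}+B_T+D_{T,w}\Big). \tag{1}
$$

Here $\sigma^2$ is the noise variance, $V_{1,T}$ is the variation of the objectives, and $B_T$ collects the inner and adjoint approximation errors. The term $D_{T,w}$ is the cumulative squared error caused by using gradients from stale iterates. It depends on the algorithm's trajectory, and $D_{T,w}=o(T)$ is a hypothesis of their sublinearity claim.

We replace (1) by a bound that has no trajectory-dependent term and does not need slow drift. Our contributions are:

1. We show that SmoothFBO can have linear regret with $d=1$, $\sigma=0$ and $V_{1,T}=O(T/w)$.
2. With a hypergradient oracle, we achieve regret $O(Tw^{-1/(d+2)})$ on arbitrary streams, with a universal constant.
3. With estimated hypergradients and $B_T=o(T)$, we achieve sublinear regret in fixed dimension if **either** $w\to\infty$ **or** the variation budget is $o(T)$. Bound (1) needs both, and also $D_{T,w}=o(T)$.
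4. We prove lower bounds for all randomized learners with this feedback. In fixed dimension they match the oracle bound up to a constant, and the variation-dependent rate up to $\log^{2/(d+2)}(ew)$.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 give the algorithms, and Section 6 gives the lower bounds. Assumptions and proofs are in the Appendix.

## 2 Related Work

**Local regret with access to past losses.** Hazan et al. (2017) defined local regret and obtained $O(T/w^2)$ by repeatedly evaluating all losses in the window. Hallak et al. (2021) treat stochastic composite problems, and Guan et al. (2023) allow one call per round to an oracle for the window average. For a bilevel version, Jia et al. (2026) obtain the optimal $O(T/W^2)$, where $W$ is the effective window length, and $O(T/W)$ with $O(w)$ gradients per round. These methods evaluate old objectives at new points. In FBO, that means keeping old data and solving old inner and adjoint problems again.

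**Local regret without past losses.** Aydore et al. (2018), Lin et al. (2023) and Bohne et al. (2024) use a different criterion, in which each old gradient is evaluated at its own old iterate. Guan et al. (2024), Nazari et al. (2025) and Jia et al. (2026) study $w=1$ under variation assumptions. Guan et al. (2024) show that stochastic gradient descent is optimal there, and our short-window regime extends that picture. To our knowledge, no earlier result gives sublinear $\mathrm{BLR}_w$ on arbitrary streams from one current gradient per round.

**Exploration and low-dimensional optimization.** We borrow importance-weighted exploration from Auer et al. (2002) and truncation from Bubeck et al. (2013). Grids and hidden bumps are standard in Lipschitz bandits (Kleinberg et al., 2008), where the exponent $1/(d+2)$ arises for value feedback and a different regret. Bubeck and Mikulincer (2020) study stationary points of a fixed function in low dimension. Resampling a hard instance in batches follows Besbes et al. (2015).

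**Markov chains and stability.** Playing a stationary distribution is familiar from internal regret (Blum and Mansour, 2007). Our transition rates are an upwind scheme (Kushner and Dupuis, 2001). We analyze them by combining entrywise perturbation bounds (O'Cinneide, 1993) with leave-one-out stability (Bousquet and Elisseeff, 2002).

## 3 Preliminaries

### 3.1 Functional Bilevel Optimization

The functional hypergradient is $\nabla\mathcal F_t=\partial_\lambda L_t^{out}+\partial_{\lambda,h}L_t^{in}\,a^\star$, where the adjoint function solves $\partial_h^2L_t^{in}\,a^\star=-\partial_hL_t^{out}$. The routine FuncGrad of Bohne et al. (2026) fits $h^\star$ and $a^\star$ approximately and evaluates this formula on a mini-batch. Its output is

$$
\hat g_t=\nabla\mathcal F_t(\lambda_t)+b_t+\zeta_t. \tag{2}
$$

The noise $\zeta_t$ is centered with variance at most $\sigma^2$. The bias $b_t$ has second moment at most $\beta_t^2=c_1\epsilon_{\mathrm{in},t}+c_2\epsilon_{\mathrm{adj},t}$, where $\epsilon_{\mathrm{in},t}$ and $\epsilon_{\mathrm{adj},t}$ are the solver tolerances (Petrulionyte et al., 2024, Lemmas E.4–E.5). We write $B_T=\sum_t\beta_t^2$. Our analysis uses only these moment bounds.

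### 3.2 Online Bilevel Optimization

A *learner* chooses $\lambda_t$ from its past observations and private randomness, and then observes only $\hat g_t$. Every query is therefore charged in the regret. Let $V$ be a known bound on

$$V_{1,T}=\sum_{t<T}\sup_\lambda|\mathcal F_{t+1}(\lambda)-\mathcal F_t(\lambda)|.$$

The choice $V=2QT$ is always valid and corresponds to arbitrary streams. Define

$$
s^2=\sigma^2+4LQ,\qquad \nu=\frac{s^2}w,\qquad \bar V=V+Q,\qquad A=L\min\Big\{Q,\frac{w\bar V}T\Big\}.
$$

Thus $\nu$ is the noise left after averaging over a window, and $A$ measures the drift within a window. The rate per round is

$$
\rho=\min\Big\{LQ,\ \max\big\{\sqrt{A\nu},\ A^{\frac{d+1}{d+2}}\nu^{\frac1{d+2}}\big\}\Big\}. \tag{3}
$$

The letters $c,C$ denote positive universal constants, and $\mathrm{clip}_r$ is the projection onto the centered ball of radius $r$. We describe the algorithms for $L=1$; in general, divide the objectives and observations by $L$.

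The next result shows that $D_{T,w}$ cannot be removed from (1) by a better analysis.

**Proposition 3.1 (Failure of Stored Hypergradients).** *Let $d=1$, $L=Q=1$ and $3\le w\le T$. Run SmoothFBO with exact hypergradients and any step size $\alpha\in[4/5,1]$, a range containing both prescribed step sizes. There is a stream with $V_{1,T}\le4T/w$ on which $\mathrm{BLR}_w(T)\ge cT$.*

## 4 SurveyFBO with a Hypergradient Oracle

We first assume an unbiased oracle with fresh noise in each round. The learner spends a small fraction of its rounds estimating the windowed hypergradient on a grid. In the remaining rounds it plays a nearly stationary grid point. Set

$$
K=\tfrac1{30}(Q/\nu)^{\frac1{d+2}},\qquad \varepsilon^2=\frac QK,\qquad \tau=\frac\varepsilon{\sqrt d},\qquad \mu=\frac1{4K},\qquad m=\frac{\sqrt d\,s^2}{\varepsilon^2},
$$

and let $\mathcal X=\{x\in\tau\mathbb Z^d:\|x\|\le4K\varepsilon\}$. For fixed $d$, there are about $K^d$ points, each needs about $K$ samples, and only a fraction $1/K$ of the window can be spent on them. This explains the balance $w\approx K^{d+2}$.

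Choosing the point with the smallest estimate would require accuracy at all grid points simultaneously. We avoid this by sampling from a Markov chain. For a field $v:\mathcal X\to\mathbb R^d$, consider the continuous-time chain that moves

$$
\text{from } x \text{ to } x\pm\tau e_i \text{ at rate } \tau+(\mp v_i(x))_+ .
$$

Moves that would leave $\mathcal X$ go to the origin instead. The chain is irreducible, and we write $\pi_v$ for its stationary distribution.

**Algorithm 1 (SurveyFBO, oracle version).** If $K<1$, always play $0$. Otherwise, in round $t$:

1. Draw a fresh label $X_t$, equal to each $x\in\mathcal X$ with probability $m/w$, and to $\varnothing$ otherwise.
2. Form $v_t(x)=\mu x+\frac1m\sum_{r=\max(1,t-w+1)}^{t-1}\mathbf 1\{X_r=x\}\,\hat g_r$.
3. Play $\lambda_t=X_t$ if $X_t\ne\varnothing$. Otherwise play $\lambda_t\sim\pi_{v_t}$.

**Lemma 4.1 (Stationarity).** *Let $K\ge1$, let $f$ be $1$-smooth with $|f|\le Q$, and put $\Phi=f+\frac\mu2\|\cdot\|^2$. For every field $v$,*

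$$\sum_x\pi_v(x)\big\langle v(x),\ \nabla\Phi(x)-\mathrm{clip}_\varepsilon v(x)\big\rangle\le3\varepsilon^2 .$$

**Lemma 4.2 (Stability).** *Suppose $v$ and $v'$ differ only at $y$, and let $\theta=\|v(y)-v'(y)\|/\tau$. Then $|\pi_v(x)-\pi_{v'}(x)|\le(2\theta+\theta^2)\pi_{v'}(x)$ for all $x$. At $x=y$, the factor $2\theta+\theta^2$ improves to $\theta$.*

**Theorem 4.3.** *Under (A1) and (A2) of Appendix A.1, with no restriction on the variation, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{BLR}_w(T)\le C\,LQ\,T\,\min\Big\{1,\ \Big(\frac{\sigma^2+LQ}{LQ\,w}\Big)^{\frac1{d+2}}\Big\}.
$$

## 5 SurveyFBO with Hypergradient Estimation

We now allow the errors in (2) to be biased and to depend on the history, as they do with warm-started solvers. We also exploit the variation budget. The grid becomes a multiscale net around a moving anchor, and a pilot phase reduces sampling at points where playing is expensive.

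Let $M=400$, $K_0=20000$, $G=2\sqrt Q$ and $\ell=2\log(ew)$. In this section,

$$
K=\Big\lfloor\frac1{3M}\Big(\frac A{\ell^2\nu}\Big)^{\frac1{d+2}}\Big\rfloor .
$$

**The net.** Suppose $K\ge K_0$ and put $\varepsilon^2=A/K$. Let $\tau_j=2^j\varepsilon$ for $0\le j\le J$, where $J$ is the first index with $\tau_J\ge G$. Choose a $\tau_j$-net $\mathcal N_j$ inside the ball of radius $MK\tau_j$, with at most $(3MK)^d$ points. Let $\mathcal N$ be the disjoint union of these nets, and write $\tau(u)=\tau_j$ for $u\in\mathcal N_j$.

For $\|y\|\le KG$, take the first $j$ with $\|y\|\le MK\tau_j$, and let $[y]$ be a nearest point of $\mathcal N_j$. Then

$$
\|y-[y]\|\le\tau([y])\le\max\{\varepsilon,\ 2\|y\|/(MK)\}. \tag{4}
$$

**Surveys.** A survey has an anchor $z$ and precisions $\eta(u)\ge\varepsilon$, all fixed before it starts. Each of its rounds is assigned to node $u$ with probability $p(u)=\ell\nu/\eta(u)^2$, in which case the learner plays $z+u$. If it covers rounds $t-w+1,\dots,t-1$, its estimate at time $t$ is

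$$
v_t(u)=\frac1{w\,p(u)}\sum_{r=t-w+1}^{t-1}\mathbf 1\{r\text{ is assigned to }u\}\ \mathrm{clip}_{s^2/\eta(u)}(\hat g_r).
$$

Rounds $r\le0$ contribute zero and have $\beta_r=0$. When several surveys are active, one fresh draw assigns the round to at most one survey and node.

**Lemma 5.1 (Survey Accuracy).** *Assume (A1), (A3), and $\frac1w\sum_{r=t-w+1}^{t-1}\beta_r^2\le\beta^2\le s^2$. With probability at least $1-1/w$,*

$$\|v_t(u)-\nabla\mathcal F_{t,w}(z+u)\|\le6\eta(u)+\beta\qquad\text{for all }u\in\mathcal N .$$

**Algorithm 2 (SurveyFBO).** If $K<K_0$, run $\lambda_{t+1}=\lambda_t-\alpha\hat g_t$ with $\alpha=\min\{1,\sqrt{\bar V/(T\sigma^2)}\}$.

Otherwise, let $I_k=\{(k-1)w+1,\dots,kw\}$ and $z_1=z_2=z_3=0$. For $k=1,\dots,\lceil T/w\rceil$, run the following overlapping tasks.

1. *Pilot survey.* During $I_{k-2}$, survey around $z_k$ with precisions $\sqrt K\,\tau(u)$. Call its estimate at time $(k-2)w$ $\tilde v$. It is zero for $k\le2$.
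2. *Main survey.* During $I_{k-1}\cup I_k$, survey around $z_k$ with $\eta(u)^2=\tau(u)^2+\|\tilde v(u)\|^2/K$. Call its estimates $v_t$.
3. *Simulated descent.* For each $t\in I_k$, set $x_{t,0}=z_k$ and compute, without further queries,
$$x_{t,i+1}=x_{t,i}-\mathrm{clip}_G\,v_t([x_{t,i}-z_k]),\qquad 0\le i<K.$$
If round $t$ is unassigned, play $x_{t,i}$ with $i$ uniform in $\{0,\dots,K-1\}$.
4. *Anchor update.* At the end of $I_k$, set $z_{k+3}=x_{t^*,K}$ with $t^*$ uniform in $I_k$.

The algorithm calls FuncGrad once per round, at the point played.

**Theorem 5.2 (Main Theorem).** *Under (A1) and (A3) of Appendix A.1, if $V_{1,T}\le V$, then Algorithm 2 satisfies*

$$
\mathbb E\,\mathrm{BLR}_w(T)\le C\Big(T\rho\,\log^{\frac2{d+2}}(ew)+c_1\sum_{t=1}^T\epsilon_{\mathrm{in},t}+c_2\sum_{t=1}^T\epsilon_{\mathrm{adj},t}\Big),
$$

*where $\rho$ is given by (3). The constant $C$ does not depend on $d$.*

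The approximation errors enter as they do in (1), and the tracking term is gone.

**Corollary 5.3.** *Fix $d,L,Q,\sigma$ and let $u=\min\{1/w,\ \bar V/(QT)\}$. Then*

$$\mathbb E\,\mathrm{BLR}_w(T)=O\Big(T\big(u\log^2(e/u)\big)^{\frac1{d+2}}+B_T\Big).$$

*If $B_T=o(T)$, the regret is sublinear whenever $w\to\infty$ or $V=o(T)$.*

## 6 Lower Bounds

**Theorem 6.1.** *Let $d\ge1$, $1\le w\le T$ and $\kappa=\max\{1,A/\nu\}^{1/(d+2)}$. Suppose that either*

- *(i) $\sigma^2\ge LQ$ and $V\ge Q$, or*
- *(ii) $\sigma\ge0$ is arbitrary and $V=2QT$.*

*For every learner there is an instance of (NS-FBO) satisfying (A1), (A2) and $V_{1,T}\le V$ on which*

$$\mathbb E\,\mathrm{BLR}_w(T)\ge\frac{c\,T\rho}{\min\{d,\log(e\kappa)\}} .$$

The hard stream first makes exploration costly and then shows a small hidden bump. After the bump disappears, the stream moves every nearly stationary point of the window average into the bump's support.

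**Corollary 6.2 (Minimax Rates).** *Assume (A1) and (A2), and fix $L,Q,\sigma$.*

*(a) On arbitrary streams, the minimax regret is $\Theta(Tw^{-1/(d+2)})$ for each fixed $d$, even if $\sigma=0$. If $d$ may grow, sublinear regret is achievable if and only if $(\log w)/d\to\infty$.*

*(b) Fix also $d$, and let $\sigma>0$ and $\bar v=V/(QT)\in[1/T,1]$. The minimax regret has the following order.*

| Window | Minimax regret | Tight up to |
|---|---|---|
| $w\le\bar v^{-1/2}$ | $T\,\bar v^{1/2}$ | a constant |
| $\bar v^{-1/2}\le w\le\bar v^{-1}$ | $T\,w^{d/(d+2)}\,\bar v^{(d+1)/(d+2)}$ | $O(\log^{2/(d+2)}(ew))$ |
| $w\ge\bar v^{-1}$ | $T\,w^{-1/(d+2)}$ | a constant |

## 7 Conclusion

In fixed outer dimension, one hypergradient per round suffices for sublinear local regret under arbitrary drift, and the optimal exponent in the window is $1/(d+2)$. These are worst-case results with unoptimized constants. On a stream where $D_{T,w}$ happens to be small, (1) can be the smaller bound. The logarithmic gap in the middle regime and the factor $\min\{d,\log(e\kappa)\}$ in Theorem 6.1 remain open.

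## Appendix A: Convergence Analysis

### A.1 Assumptions

**(A1) Objectives.** The functions $\mathcal F_t:\mathbb R^d\to[-Q,Q]$ are fixed in advance and have $L$-Lipschitz gradients. The window satisfies $1\le w\le T$.

**(A2) Oracle.** Given the history and $\lambda_t$, the law of $\hat g_t$ depends only on $(t,\lambda_t)$. It has mean $\nabla\mathcal F_t(\lambda_t)$ and variance at most $\sigma^2$.

**(A3) Estimation errors.** Let $\mathbb E_t$ condition on everything up to and including the learner's choice in round $t$. In (2), $\mathbb E_t\zeta_t=0$, $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$ and $\mathbb E_t\|b_t\|^2\le\beta_t^2$. The numbers $\beta_t$ are deterministic and need not be known.

These differ from the assumptions of Bohne et al. (2026) in two ways. They assume that their unprojected iterates stay in a domain $\Lambda$, and we take $\Lambda=\mathbb R^d$. They state the second-moment bounds of (A3) on average along their trajectory, whereas we require the solvers to meet their tolerances conditionally on the query and warm start.

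Throughout the proofs, $L=1$. If $f$ is $L'$-smooth and $|f|\le\Delta$, a gradient step with step size $1/L'$ decreases $f$ by at least $\|\nabla f\|^2/(2L')$. Hence

$$\|\nabla f\|^2\le4L'\Delta. \tag{5}$$

In particular, $\|\nabla\mathcal F_t\|\le G=2\sqrt Q$, every learner has regret at most $4QT$, and $s^2=\sigma^2+G^2$.

### A.2 Convergence Analysis for Algorithm 1

**Proof of Lemma 4.1.** If $\|y\|>4K\varepsilon$, then $\Phi(y)\ge-Q+2K\varepsilon^2=Q\ge\Phi(0)$. Redirecting a move to the origin therefore cannot increase $\Phi$. Since $\Phi$ is $2$-smooth, the move in direction $\pm e_i$ changes $\Phi$ by at most $\pm\tau\partial_i\Phi(x)+\tau^2$. The generator $\mathcal L$ thus satisfies

$$
\tau^{-1}\mathcal L\Phi\le-\langle v,\nabla\Phi\rangle+2d\tau^2+\tau\|v\|_1\le-\langle v,\nabla\Phi\rangle+2\varepsilon^2+\varepsilon\|v\| .
$$

Conclude using $\sum_x\pi_v(x)\mathcal L\Phi(x)=0$ and $\varepsilon\|v\|\le\langle v,\mathrm{clip}_\varepsilon v\rangle+\varepsilon^2$. ∎

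**Proof of Lemma 4.2.** The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $\pi_v(x)=\mathcal W(x)/\sum_{x'}\mathcal W(x')$. Here $\mathcal W(x)$ is the sum, over spanning trees directed toward $x$, of the product of their rates.

Only rates out of $y$ change, each by a factor in $[(1+\theta)^{-1},1+\theta]$. A tree has at most one edge out of $y$, and none if its root is $y$. So every $\mathcal W(x)$, and their sum, changes by a factor in that interval, while $\mathcal W(y)$ is unchanged. Both claims follow. ∎

**Proof of Theorem 4.3.** If $K<1$, the bound $4QT$ suffices. Let $K\ge1$.

*Step 1: exploration.* The cubes of side $\tau$ centered at the points of $\mathcal X$ lie in a ball of radius $4.5K\varepsilon$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $|\mathcal X|\le(19K)^d$. Therefore

$$\Pr(X_t\neq\varnothing)=\frac{|\mathcal X|\,m}w\le\frac{19^d\sqrt d}{30^{d+2}K}\le\frac1{2K}.$$

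The algorithm is thus well defined, and exploration costs at most $G^2/(2K)=2\varepsilon^2$ per round.

*Step 2: leaving out one round.* Fix $t$, and let $r$ range over $\max(1,t-w+1),\dots,t-1$. Put

$$f=\frac1w\sum_r\mathcal F_r,\qquad \Phi=f+\frac\mu2\|\cdot\|^2,\qquad \xi_r(x)=\frac{\mathbf 1\{X_r=x\}\,\hat g_r}m .$$

By (A2), the pairs $(X_r,\xi_r)$ are independent, and $v=v_t$ has mean $\nabla\Phi$. Write

$$\pi=\pi_v,\qquad H(x)=\pi(x)\big(\nabla\Phi(x)-\mathrm{clip}_\varepsilon v(x)\big),\qquad \gamma(x)=\|\nabla\Phi(x)\|+2\varepsilon .$$

Let $\pi^r$ and $H^r$ be the same objects for the field $v-\xi_r$. They are independent of $(X_r,\xi_r)$. Since $\pi=\pi^r$ when $X_r=\varnothing$, we have $\mathbb E\pi^r(x)\le2\,\mathbb E\pi(x)$.

Because $m\tau=s^2/\varepsilon$, Lemma 4.2 applies with $\theta_r=\mathbf 1\{X_r\ne\varnothing\}\,\varepsilon\|\hat g_r\|/s^2$. The clipped field changes by at most $\tau\theta_r\le\varepsilon\theta_r$. Hence

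$$
\|H(x)-H^r(x)\|\le\gamma(x)\,\pi^r(x)\times\begin{cases}\theta_r,&x=X_r,\\ 2\theta_r+\theta_r^2,&\text{for every }x.\end{cases}
$$

The oracle has second moment at most $s^2$, and $\varepsilon\le s$. It follows that

$$\mathbb E[\|\xi_r(x)\|\theta_r]\le\frac\varepsilon w,\qquad\|\mathbb E\xi_r(x)\|\le\frac sw,\qquad\mathbb E[2\theta_r+\theta_r^2]\le\frac{3\varepsilon}s .$$

By independence, subtracting $H^r$ from $H$ does not change the next expectation. Apply the first case above to the term $\xi_r(x)$, and the second to $\mathbb E\xi_r(x)$:

$$
\big|\mathbb E\langle\xi_r(x)-\mathbb E\xi_r(x),H(x)\rangle\big|\le\frac{4\varepsilon}w\gamma(x)\,\mathbb E\pi^r(x)\le\frac{8\varepsilon}w\gamma(x)\,\mathbb E\pi(x). \tag{6}
$$

*Step 3: conclusion.* Let $u^2=\sum_x\mathbb E\pi(x)\|\nabla\Phi(x)\|^2$. Sum (6) over $r$ and $x$, and use Lemma 4.1 and Cauchy–Schwarz:

$$u^2-\varepsilon u\le\mathbb E\sum_x\langle\nabla\Phi(x),H(x)\rangle\le3\varepsilon^2+8\varepsilon(u+2\varepsilon).$$

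This gives $u\le11\varepsilon$. On $\mathcal X$ we have $\mu\|x\|\le\varepsilon$. Also $\|\nabla\mathcal F_{t,w}-\nabla f\|\le G/w\le\varepsilon$, because $K\le Q/\nu\le w/4$. Thus $\|\nabla\mathcal F_{t,w}\|\le\gamma$ on $\mathcal X$, and

$$\mathbb E\|\nabla\mathcal F_{t,w}(\lambda_t)\|^2\le2\varepsilon^2+(13\varepsilon)^2=171\,Q/K.\qquad∎$$

### A.3 Convergence Analysis for Algorithm 2

#### A.3.1 Preliminary Lemmas

Suppose $K\ge K_0$. Then $K\le A/\nu\le w/4$, so $\varepsilon^2\ge\nu\ge G^2/w$ and $J+1\le\frac12\log_2w+2\le\ell$. Since $|\mathcal N|\le\ell(3MK)^d$, the definition of $K$ gives

$$
|\mathcal N|\,\ell\nu\le\frac A{K^2},\qquad|\mathcal N|\le w,\qquad\sum_up(u)\le\frac1K\ \text{ for every survey}. \tag{7}
$$

At most three surveys are active in a round, so the assignments are well defined.

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Let $Y$ be a sum of martingale differences in a Hilbert space, each of norm at most $b$, whose conditional second moments sum to at most $\Sigma^2$. Then

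$$\Pr(\|Y\|\ge x)\le2\exp\Big(-\frac{x^2}{2(\Sigma^2+bx/3)}\Big).$$

**Proof of Lemma 5.1.** Condition on the history before the survey starts. Fix $u$, and write $\eta=\eta(u)$ and $p=p(u)$, so that $wp=\ell s^2/\eta^2$.

Given the past and the assignment of round $r$ to $u$, the vector $g=\nabla\mathcal F_r(z+u)+\zeta_r$ has second moment at most $s^2$. Moreover,

$$\|\mathrm{clip}_{s^2/\eta}(\hat g_r)-g\|\le\|b_r\|+\frac{\eta\|g\|^2}{4s^2}.$$

The conditional mean of the $r$th summand of $v_t(u)$ is therefore within $(\beta_r+\eta/4)/w$ of $\nabla\mathcal F_r(z+u)/w$. These errors sum to at most $\beta+\eta/4$. Omitting round $t$ adds at most $G/w\le\eta$.

The centered summands have norm at most $2\eta/\ell$. Their conditional second moments sum to at most

$$\sum_r\frac{2(s^2+\beta_r^2)}{w^2p}\le\frac{4\eta^2}\ell .$$

Their sum therefore exceeds $4\eta$ in norm with probability at most $2e^{-\ell}\le w^{-2}$. A union bound over $\mathcal N$ finishes the proof. ∎

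#### A.3.2 Convergence Theorem

**Proof of Theorem 5.2.** Let $\delta_t=\sup|\mathcal F_t-\mathcal F_{t-1}|$, so that $\sum_{t\le T}\delta_t\le\bar V$.

**Case $K<K_0$.** The conditional mean of $\hat g_t$ is within $\beta_t$ of $\nabla\mathcal F_t(\lambda_t)$, and its conditional variance is at most $2\sigma^2+2\beta_t^2$. Smoothness and $\alpha\le1$ give

$$\mathbb E_t\mathcal F_t(\lambda_{t+1})-\mathcal F_t(\lambda_t)\le-\tfrac\alpha2\|\nabla\mathcal F_t(\lambda_t)\|^2+\tfrac\alpha2\beta_t^2+\alpha^2(\sigma^2+\beta_t^2).$$

Summing yields $\sum_t\mathbb E\|\nabla\mathcal F_t(\lambda_t)\|^2\le4\bar V+6\sigma\sqrt{T\bar V}+3B_T$.

Next, $|\mathcal F_{t,w}-\mathcal F_t|\le\sum_{t-w<r\le t}\delta_r$, so (5) gives $\sum_t\sup\|\nabla\mathcal F_{t,w}-\nabla\mathcal F_t\|^2\le8w\bar V$. If $A<Q$, then $w\bar V=TA$ and $\sigma\sqrt{T\bar V}\le T\sqrt{A\nu}$. Together with the bound $4QT$, which also covers $A=Q$, this proves

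$$\mathbb E\,\mathrm{BLR}_w(T)\le C\big(T\min\{Q,\ A+\sqrt{A\nu}\}+B_T\big). \tag{8}$$

Finally, $K<K_0$ implies $A\le3MK_0\,\ell^{2/(d+2)}A^{\frac{d+1}{d+2}}\nu^{\frac1{d+2}}$, which gives the claim.

**Case $K\ge K_0$.** Let $n=\lceil T/w\rceil$. For the analysis, complete the last block with $\mathcal F_t=\mathcal F_T$ and exact hypergradients. Define

$$
\Delta_k=\min\Big\{2Q,\sum_{(k-4)w<r\le kw}\delta_r\Big\},\qquad\bar\beta_k^2=\frac1w\sum_{(k-3)w<r\le kw}\beta_r^2,\qquad\mathcal E_k=A+\Delta_k+K\bar\beta_k^2 .
$$

For $t,t'\in[(k-3)w,kw]$, both window averages involve only rounds in $((k-4)w,kw]$. Using (5), we have everywhere

$$|\mathcal F_{t,w}-\mathcal F_{t',w}|\le\Delta_k,\qquad\|\nabla\mathcal F_{t,w}-\nabla\mathcal F_{t',w}\|^2\le8\Delta_k. \tag{9}$$

Also $Q\le nA$, $\sum_k\Delta_k\le4nA$ and $w\sum_k\bar\beta_k^2\le3B_T$. Hence

$$\frac wK\sum_k\mathcal E_k\le\frac{10TA}K+3B_T\le C\big(T\rho\,\ell^{\frac2{d+2}}+B_T\big).$$

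It remains to bound the expected regret by $C\frac wK\sum_k\mathcal E_k$.

*Step 1: simulated descent.* Fix $t\in I_k$. Write $f=\mathcal F_{t,w}$ and $x_i=x_{t,i}$, and set

$$S_t=\sum_{i<K}\|\nabla f(x_i)\|^2,\qquad\Gamma_t=f(z_k)-f(x_K).$$

We claim that

$$\mathbb ES_t\le4\,\mathbb E\Gamma_t+C\mathcal E_k. \tag{10}$$

We always have $S_t-4\Gamma_t\le KG^2+8Q\le3KG^2$, which proves (10) if $\bar\beta_k>s$. Otherwise, apply Lemma 5.1 to the pilot estimate and to $v_t$. The failure event has probability at most $2/w$ and contributes at most $6KG^2/w\le6A$.

On the success event, let $u_i=[x_i-z_k]$. The pilot bound, (4) and (9) give

$$\eta(u_i)\le8\tau(u_i)+\frac{\bar\beta_k+\sqrt{8\Delta_k}+\|\nabla f(x_i)\|}{\sqrt K}.$$

Since $\|\nabla f\|\le G$, clipping does not increase the error of a step. So $\omega_i=x_i-x_{i+1}-\nabla f(x_i)$ satisfies $\|\omega_i\|\le6\eta(u_i)+\bar\beta_k+\tau(u_i)$. With $Z=\sum_{i<K}\|\omega_i\|^2$, Cauchy–Schwarz yields

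$$Z\le3000\Big(\sum_{i<K}\tau(u_i)^2+K\bar\beta_k^2+\Delta_k+\frac{S_t}K\Big).$$

Moreover $\|x_i-z_k\|^2\le2K(S_t+Z)$, so (4) gives $\sum_i\tau(u_i)^2\le A+8(S_t+Z)/M^2$. By the choice of $M$ and $K_0$,

$$Z\le3000\,\mathcal E_k+\tfrac13(S_t+Z),\qquad\text{that is,}\qquad Z\le4500\,\mathcal E_k+\tfrac12S_t .$$

Smoothness gives $f(x_{i+1})\le f(x_i)-\frac12\|\nabla f(x_i)\|^2+\frac12\|\omega_i\|^2$. Thus $S_t\le2\Gamma_t+Z$, and (10) follows.

*Step 2: unassigned rounds.* The uniform choice of $t^*$ and (9) give

$$\frac1w\sum_{t\in I_k}\mathbb E\Gamma_t\le\mathbb E\big[\mathcal F_{(k-3)w,w}(z_k)-\mathcal F_{kw,w}(z_{k+3})\big]+2\Delta_k .$$

The bracket telescopes along each residue class of $k$ modulo $3$, with total at most $3Q\le3nA$. Writing $\bar S_k=\frac1w\sum_{t\in I_k}S_t$, we obtain

$$\sum_k\mathbb E\bar S_k\le C\sum_k\mathcal E_k. \tag{11}$$

Unassigned rounds therefore cost at most $\sum_t\mathbb ES_t/K\le C\frac wK\sum_k\mathcal E_k$.

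*Step 3: pilot rounds.* For every $t'\in I_k$, the sum $S_{t'}$ contains $\|\nabla\mathcal F_{t',w}(z_k)\|^2$. Hence, for $t\in I_{k-2}$,

$$\|\nabla\mathcal F_{t,w}(z_k+u)\|^2\le3\big(\bar S_k+8\Delta_k+M^2K^2\tau(u)^2\big).$$

Multiply by $p(u)=\ell\nu/(K\tau(u)^2)$ and sum over $u$. By (7), this survey has expected cost at most $C(\mathbb E\bar S_k+\mathcal E_k)/K$ per round.

*Step 4: main survey rounds.* Let $t\in I_{k-1}\cup I_k$. If $\bar\beta_k\le s$ and the pilot bound holds, then

$$\|\nabla\mathcal F_{t,w}(z_k+u)\|\le7\sqrt K\,\eta(u)+\bar\beta_k+\sqrt{8\Delta_k}.$$

Square, multiply by $p(u)=\ell\nu/\eta(u)^2$ and sum. By (7), the result is at most $C\mathcal E_k/K$.

In all cases this sum is at most $G^2/K$. That is at most $\mathcal E_k/K$ if $\bar\beta_k>s$. Otherwise, pilot failure contributes at most $G^2/(wK)\le A/K$ in expectation.

Summing Steps 2–4 over all rounds and using (11) completes the proof. ∎

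**Proof of Corollary 5.3.** We have $A\nu=LQs^2u$ and $A\le LQ$. Thus $\rho\le\max\{\sqrt{A\nu},A^{d/(d+2)}(A\nu)^{1/(d+2)}\}=O(u^{1/(d+2)})$. Also $w\le1/u$. ∎

## Appendix B: Lower Bound Analysis

### B.1 Preliminary Lemmas

**Realization as (NS-FBO).** Given a stream $(f_t)$, take

$$\ell_{in}(\lambda,v,x,y)=\tfrac12\|v-\lambda\|^2,\qquad\ell_{out}(\lambda,v,x,y)=f_{y_1}(v)+\langle y_2,\lambda\rangle,$$

where $v=h(x)\in\mathbb R^d$. In round $t$, let $y_1=t$ and let $y_2$ be centered noise. Then $h^\star_{t,\lambda}\equiv\lambda$ and $\mathcal F_t=f_t$. With exact inner and adjoint solutions and batch size one, FuncGrad returns $\nabla f_t(\lambda)+y_2$. So it suffices to construct streams with additive noise. A random stream yields a fixed hard stream by averaging.

**Cycles.** For $P\le T$, we use $\lfloor(T+P)/(2P)\rfloor$ consecutive cycles of length $2P$, followed by zero objectives. Their number lies in $[T/(3P),T/P]$, and the first half of each fits within the horizon. Random choices are independent across cycles, and we analyze each cycle conditionally on the earlier ones.

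**Noise.** We add $\varsigma\xi$ to the first $d'$ coordinates, where $d'\in\{1,d\}$ and $\varsigma^2=\sigma^2/d'$. The coordinates of $\xi$ are independent with density $\varphi(u)=\frac{15}{16}(1-u^2)_+^2$. Let $\Theta=\{0,2\pi/3,4\pi/3\}$.

**Lemma B.1 (Testing).** *Let $P_\varnothing$ and $P_\theta$, $\theta\in\Theta$, be laws of an interaction with this noise. Suppose the answers under $P_\theta$ and $P_\varnothing$ have the same mean, except in rounds called hits, which are determined by the history and the query. At a hit, the means differ only in the noisy coordinates, by at most $\varepsilon$ in norm. If*

$$\mathbb E_\varnothing[\#\text{hits}]\le\frac{\varsigma^2}{5000\,\varepsilon^2},$$

*then $\frac13\sum_\theta P_\theta(\mathcal B_\theta)\ge\frac16$ for all events $\mathcal B_\theta$ that together cover the sample space.*

**Proof.** Let $n_0=12\varsigma^2/(5000\varepsilon^2)$. By Markov's inequality, $P_\varnothing(\#\text{hits}>n_0)\le1/12$.

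Since $\int((\sqrt\varphi)')^2=5/2$, the two answer laws at a hit have Hellinger affinity at least $1-5\varepsilon^2/(4\varsigma^2)$. Let $P'_\theta$ be the interaction in which only the first $\lfloor n_0\rfloor$ hits are shifted. Backward induction over rounds shows that its affinity with $P_\varnothing$ is at least

$$\big(1-5\varepsilon^2/(4\varsigma^2)\big)_+^{\lfloor n_0\rfloor}\ge0.997 .$$

Their total variation distance is thus at most $\sqrt{0.006}<1/12$. The laws $P_\theta$ and $P'_\theta$ agree on $\{\#\text{hits}\le n_0\}$, so $P_\theta(\mathcal B_\theta)\ge P_\varnothing(\mathcal B_\theta)-1/6$. Average over $\theta$. ∎

### B.2 Proof of Theorem 6.1(i) for $A\le\nu$

Here $\rho=\min\{Q,\sqrt{A\nu}\}$. Take $d'=1$, $\varepsilon^2=\rho/50000$ and $P=\max\{w,\lceil T\rho/\bar V\rceil\}\le T$. In each cycle, draw $\theta$ uniformly from $\Theta$. Use the objective $\varepsilon^2\sin(x_1/\varepsilon+\theta)$ for $P$ rounds, and zero for the next $P$ rounds.

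The variation is at most $2\varepsilon^2T/P\le V$. Also

$$P\rho\le w\rho+T\rho^2/\bar V\le2s^2\le10\sigma^2 .$$

Lemma B.1 therefore applies, with the zero stream as $P_\varnothing$ and the first $P$ rounds as hits.

In rounds $P/2\le i\le P$ of the cycle, the sine has weight at least $1/2$ in the window average. For every $x$, some $\theta$ satisfies $\cos^2(x_1/\varepsilon+\theta)\ge1/2$. Each such round thus has expected regret at least $\varepsilon^2/48$, and the total is at least $cT\rho$. ∎

### B.3 Proof of Theorem 6.1(i) for $A>\nu$

Now $\rho=A/\kappa$ and $w>s^2/Q\ge5$. Take $d'=d$ and set

$$A_0=\frac A3,\qquad n=\lceil20\sqrt\kappa\rceil,\qquad k=\Big\lceil\frac d{2\log(e\kappa)}\Big\rceil\le\frac{d+1}2,$$

$$r=\sqrt{A_0/d},\qquad b=r/n,\qquad H=\pi nr,\qquad\varepsilon^2=kb^2 .$$

Since $n^2\le441\kappa$,

$$\frac{A_0}{n^2}\ge\varepsilon^2=\frac kd\cdot\frac{A_0}{n^2}\ge\frac{c\,\rho}{\min\{d,\log(e\kappa)\}}. \tag{12}$$

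**The functions.** Define a smoothed square wave by $\omega(u)=\sin(u/b)$ for $|u|\le\pi b/2$, $\omega=1$ on $[\pi b/2,H-\pi b/2]$, and $\omega(u+H)=-\omega(u)$. Then $|\omega'|\le1/b$ and $\omega'$ is $b^{-2}$-Lipschitz. The function $\psi(u)=b\int_0^u\omega$ takes values in $[0,\pi r^2]$.

Draw $z_1,\dots,z_d$ independently and uniformly from $\{u\in[0,H):\mathrm{dist}(u,\pi r\mathbb Z)\le\pi r/6\}$, a set of measure $H/3$. Put

$$U(x)=r^2\sum_i\sin(x_i/r),\qquad\Psi(x)=\sum_i\psi(x_i-z_i),\qquad y(x)=\frac1k\sum_i\omega(x_i-z_i)^2,$$

$$\chi=(1-y)_+^2,\qquad\phi_\theta(x)=\varepsilon^2\chi(x)\sin(x_1/\varepsilon+\theta).$$

Both $U$ and $\Psi$ are $1$-smooth, with $|U|\le A_0$, $|\Psi|\le\pi A_0$ and $\|\nabla\Psi\|^2=\varepsilon^2y$.

Differentiation gives $\|\nabla y\|^2\le4y/\varepsilon^2$ and, almost everywhere, $\|\nabla^2y\|\le4/\varepsilon^2$. Hence $\|\nabla\chi\|\le4/\varepsilon$ and $\nabla\chi$ is $16/\varepsilon^2$-Lipschitz. It follows that $\phi_\theta$ is $25$-smooth and $\|\nabla\phi_\theta\|\le5\varepsilon$. Its gradient vanishes where $y\ge1$.

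Over $\theta\in\Theta$, the sine, the cosine and their product have mean zero, and their squares have mean $1/2$. So at every point,

$$\frac13\sum_\theta\|\nabla\Psi+\nabla\phi_\theta\|^2\ge\varepsilon^2\Big(y+\frac{\chi^2}2\Big)\ge\frac{\varepsilon^2}8. \tag{13}$$

**The support of the bump.** If $y(x)<1$, at least $d-k+1\ge d/2$ coordinates satisfy $\mathrm{dist}(x_i-z_i,H\mathbb Z)<\pi b/2$. Each such $x_i$ is within $\pi r/3$ of $\pi r\mathbb Z$, so $|\partial_iU(x)|\ge r/2$. For fixed $x$, these coordinate events are independent, and each has probability at most $3\pi b/H=3/n^2$. Therefore

$$\Pr_z\big(y(x)<1\big)\le q\,\mathbf 1\{\|\nabla U(x)\|^2\ge A_0/8\},\qquad q:=6^dn^{-2(d-k+1)}. \tag{14}$$

**The stream.** Use $P=w$ and $m=\lfloor w/4\rfloor\ge w/7$. In each cycle, draw $z$ as above. Let $\phi=0$ with probability $1/2$, and otherwise let $\phi=\phi_\theta$ with $\theta$ uniform. The cycle starts with four phases of $m$ rounds, in which $25\mathcal F_t$ equals

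$$U,\qquad\phi,\qquad\Psi-U,\qquad0,$$

respectively. Its remaining objectives are zero.

Every $\mathcal F_t$ is $1$-smooth and bounded by $A_0/6\le Q$. Each cycle has at most four changes, so the variation is at most $\frac43A_0T/w\le\frac49\bar V\le V$.

**Regret in one cycle.** Let $P_\varnothing$ be the joint law of $z$ and the interaction when $\phi=0$, and define $P_\theta$ likewise. Let $N$ count the phase-2 queries with $\|\nabla U\|^2\ge A_0/8$.

Suppose first that $\mathbb E_\varnothing N\ge w\varepsilon^2/A_0$. When $\phi=0$, the window average in phase 2 is exactly $\frac m{25w}U$. The cycle therefore has expected regret at least $cw\varepsilon^2$.

Suppose instead that $\mathbb E_\varnothing N<w\varepsilon^2/A_0$. Call a phase-2 query a hit if $y<1$ there. Under $P_\varnothing$, these queries are independent of $z$, so (14) gives $\mathbb E_\varnothing[\#\text{hits}]\le qw\varepsilon^2/A_0$. Using (12) and $wA_0/\sigma^2\le5\kappa^{d+2}$,

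$$\frac{5000\,\varepsilon^2}{\varsigma^2}\,\mathbb E_\varnothing[\#\text{hits}]\le\frac{25000\,d\,6^d\,\kappa^{d+2}}{n^{2(d-k+3)}}\le1 .$$

For the last inequality, note that $25000\,d\,6^d\le12^{d+5}$. On the other hand, $n^2\ge144e\kappa$, $d-k+3\ge(d+5)/2$ and $\kappa^{k-1}\le e^{d/2}$ imply $n^{2(d-k+3)}\ge12^{d+5}\kappa^{d+2}$.

Thus Lemma B.1 applies. In phase 4, the window average is exactly $\frac m{25w}(\Psi+\phi)$. By (13), the events

$$\mathcal B_\theta=\{\|\nabla(\Psi+\phi_\theta)(\lambda_t)\|^2\ge\varepsilon^2/8\}$$

cover the sample space. Every phase-4 round therefore has expected regret at least $c\varepsilon^2$.

In both cases the cycle costs at least $cw\varepsilon^2$. Sum over cycles and use (12). ∎

### B.4 Proof of Theorem 6.1(ii)

By part (i), we may assume $\sigma^2<Q$. Then $\rho\asymp Qw^{-1/(d+2)}$, and replacing $\sigma^2$ by $Q$ changes $\rho$ and $\kappa$ only by constant factors.

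Take the random stream $(f_t)$ of part (i) for noise level $d'\varsigma^2=Q$. We move the noise into the objectives. Let $(\xi_{t,i},\xi'_{t,i})$ be the first two coordinates of independent uniform points on the unit sphere of $\mathbb R^7$, and define

$$\Xi_t(x)=\varsigma^2\sum_{i\le d'}\big(\xi_{t,i}\sin(x_i/\varsigma)-\xi'_{t,i}\cos(x_i/\varsigma)\big).$$

This function is $1$-smooth and bounded by $Q$. Each coordinate of a uniform point on that sphere has density $\varphi$. By rotation invariance, $\nabla\Xi_t(x)$ has exactly the noise law of Appendix B.1 for every fixed $x$.

Give the learner exact gradients of $\mathcal F_t=(f_t+\Xi_t)/2$. Since $\Xi_t$ is independent of the past and is queried only once, the learner sees half the answer of the noisy oracle for $f_t$. By part (i), its expected regret with respect to $(f_t)$ is at least

$$R:=\frac{c\,T\rho}{\min\{d,\log(e\kappa)\}}\ge\frac{c'\,TQ}{w^{1/3}\log(ew)} .$$

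With sums over $j$ ranging over the window,

$$\mathbb E\sup_x\|\nabla\Xi_{t,w}(x)\|^2\le\frac{\varsigma^2}{w^2}\sum_{i\le d'}\mathbb E\Big[\Big(\sum_j\xi_{j,i}\Big)^2+\Big(\sum_j\xi'_{j,i}\Big)^2\Big]\le\frac Qw .$$

The expected regret with respect to $(\mathcal F_t)$ is therefore at least $R/8-TQ/(4w)$. This is at least $R/16$ once $w$ exceeds a universal constant $w_0$.

For $w\le w_0$, use $\mathcal F_t=\Xi_t$. Given $\lambda_t$ and the earlier objectives, $\nabla\Xi_t(\lambda_t)$ is centered with variance $Q/7$. The expected regret is at least $TQ/(7w_0^2)\ge cT\rho$. ∎

### B.5 Proof of Corollary 6.2

For (a), $A=LQ$ and $\rho\asymp1/\kappa\asymp w^{-1/(d+2)}$, with constants independent of $d$. Theorems 4.3 and 6.1(ii) give the rate for fixed $d$. They also show that the minimax regret divided by $T$ tends to zero exactly when $\kappa\to\infty$.

For (b), $A\asymp\min\{1,w\bar v\}$ and $\nu\asymp1/w$, so $T\rho$ has the stated orders. The lower bounds follow from Theorem 6.1(i), applied with $Q$ replaced by $\min\{Q,\sigma^2/L\}$. The upper bound in the first row is (8), whose derivation holds for every $w$. The other two rows follow from Theorems 5.2 and 4.3. ∎

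### B.6 Proof of Proposition 3.1

SmoothFBO updates $\lambda_{t+1}=\lambda_t-\frac\alpha w\sum_{i<w}\mathcal F'_{t-i}(\lambda_{t-i})$. It is deterministic, so the following stream can be computed in advance.

Use $P=w$ and $m=\lfloor w/3\rfloor\ge w/5$. Suppose a cycle starts at the point $z$ with all stored gradients zero. Present $\cos(\lambda-z)$ for $m$ rounds, then $-\sin(\lambda-z)$ once, and then zero objectives.

The only nonzero gradient observed is $-1$, in round $m+1$. Hence $\lambda_{m+1+i}=z+\alpha i/w$ for $0\le i\le w$, and the stored gradients are zero again when the next cycle starts.

For $m/2\le i\le m$, we have $m+1+i\le w$ and $\alpha i/w\in[2/25,1/3]$. The derivative of the window average at the point played then has absolute value

$$\frac mw\sin\frac{\alpha i}w+\frac1w\cos\frac{\alpha i}w\ge\frac15\sin\frac2{25}.$$

Each cycle contains at least $w/10$ such rounds and has variation at most $4$. Summing over cycles proves the claim. ∎
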